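\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Choosing Among Offline Sources of Unknown Similarity for Online Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several simulators of a plant are often available, with no indication of which one is accurate. We determine what this uncertainty costs in the linear quadratic regulator (LQR) setting. The plant has $n$ states, $m$ inputs and unknown system matrices. Offline trajectories from $N\ge2$ other systems are given, without any bound on their dissimilarity. We identify an explicit quantity $\Phi_N$, computed from the spectrum of a sensitivity matrix of the plant, and design an algorithm whose regret after $T$ steps is of order $\sqrt{\Phi_NT}$ plus a term quadratic in the error of the best source. Its regret never exceeds the optimal order without offline data. Conversely, near every stabilizable plant with a nonzero state matrix, there are $N$ sources that force regret of order $\sqrt{\Phi_NT}$ even if one of them is known to be exact. For large $T$, the two bounds differ by an absolute constant factor. When the sensitivity matrix is well conditioned, the rate is $\sqrt{mT\log(1+N\min\{m,n\}/m)}$, capped at $m\sqrt{nT}$. The cost can therefore grow polynomially in $N$ before it becomes logarithmic.
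\end{abstract}

\section{Introduction}\label{sec:intro}
Learning to regulate an unknown linear system with $n$ states and $m$ inputs costs regret of order $m\sqrt{nT}$ over $T$ steps, up to logarithmic factors \cite{SF}. This cost comes from the input matrix, which cannot be identified without perturbing the optimal feedback. If the input matrix is known, polylogarithmic regret is possible \cite{CCK,JP}. An accurate simulator is thus very valuable.

Bajaj, Jaiswal and Gupta \cite{BJG} study online LQR with an offline trajectory from a similar system. Their Thompson sampling algorithm takes a bound $M_\delta$ on the dissimilarity as an input, and they bound its Bayes regret under an assumption on the prior. They also outline an extension to $N$ sources. That extension needs a bound $M_{\delta,i}$ for every source, and its guarantee depends on the largest of them. A learner who knew these bounds could discard the poor sources. We ask what happens when they are unknown: \emph{how much regret does it take to find out which source to believe?}

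Parts of this question have been studied. Muehlebach, He and Jordan \cite{MHJ} give upper bounds that are logarithmic in the number of candidate models, provided that the plant belongs to the model class and an excitation condition holds. Lee, Rantzer and Matni \cite{LRM} allow one misspecified model class, at the price of a term linear in $T$. For affinely parameterized plants, Liu \cite{Liu} classifies the dependence of the local minimax regret on $T$, with constants that depend on the instance. In linear bandits, Cutkosky, Dann, Das and Zhang \cite{CDDZ} compete with the best of $N$ untrusted hints at a cost of $\tilde\cO(N^{2/3}\sqrt T)$ while keeping the worst-case rate. To our knowledge, the optimal joint dependence on $N$ and the dimensions has not been determined for LQR, even when one source is exact.

\textbf{Contributions:} We determine this dependence, up to absolute constants and for large $T$, around every stabilizable plant with a nonzero state matrix. The answer is $\sqrt{\Phi_NT}$, with $\Phi_N$ defined in \eqref{eq:Phi}. Theorem \ref{thm:upper} attains it with no knowledge of the dissimilarities, and its guarantee depends on the best source only. Theorem \ref{thm:lower} is the matching lower bound. The rate $\sqrt{mT\log N}$, which isotropic exploration and a union bound suggest, is correct for well-conditioned plants with $n\ge m$ and $\log N\le mn$. In general it is not: the optimal regret can grow like $N^{\alpha/2}$ for any $\alpha\in(0,1]$, and it can be independent of $m$.

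The two main steps are a selection rule that adapts to the stage at which the best source drops off a shortlist, and a lower bound for adaptive experiments that know the candidates. Other ingredients are borrowed. Tournaments with increasing accuracy go back to \cite{FRPU}, and testing a hint along random directions is an idea of \cite{CDDZ}. Our hard plants use the perturbation directions of \cite{SF}, and the two easy cases of our lower bound follow the adaptive sensing argument of \cite{ACD}.

Section \ref{sec:prob} states the problem, and Section \ref{sec:probing} introduces a static problem to which it reduces. Section \ref{sec:algo} gives the algorithm. Sections \ref{sec:analysis} and \ref{sec:lower} contain the upper and lower bounds, Section \ref{sec:examples} evaluates them on examples, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\norm{X}_W=\norm{W^{1/2}X}_F$ for $W\succeq0$. The sum of the $k$ largest eigenvalues of $W$ is $\kappa_k(W)$; it equals $\Tr(W)$ if $k$ exceeds the dimension, and $\kappa_0=0$. Coordinate vectors are $e_l$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive \emph{absolute} constants that may change between occurrences. The symbols $\cO(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ unless stated otherwise, and may hide problem-dependent constants. Standard Gaussian tail inequalities are used as in \cite{Ver}.

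\section{Problem Formulation}\label{sec:prob}
We recall the facts about LQR that we need, and then describe the offline sources.

\subsection{Classical LQR Design}
For known $Q,R\succ0$, the plant $\theta_*=(A_*,B_*)$ and its cost are
\[
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,
\]
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_1=0$, and the $w_t\sim\mathcal N(0,\I)$ are independent. For a stabilizable $\theta=(A,B)$, let $P$ be the stabilizing solution of the Riccati equation. The optimal average cost is $J=\Tr(P)$. Put
\[
\Psi=R+B^\top PB,\quad K=-\Psi^{-1}B^\top PA,\quad L=A+BK,\quad \Sigma=\sum_{j\ge0}L^j(L^j)^\top,\quad G=PL\Sigma L^\top P .
\]
We write $K(\theta)$, $G(\theta)$ and so on when the system needs naming. These matrices satisfy
\begin{equation}\label{eq:ric}
P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0 .
\end{equation}
For any policy of finite expected cost on $\theta$, completing the square gives
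\begin{equation}\label{eq:bellman}
\E c_t=J+\E\norm{u_t-Kx_t}_\Psi^2+\E\norm{x_t}_P^2-\E\norm{x_{t+1}}_P^2 .
\end{equation}
We call $G$ the \emph{sensitivity matrix}. By \eqref{eq:ric}, $A=(\I+BR^{-1}B^\top P)L$, so $G$ has the same rank as $A$. Its role comes from the following derivative formula, which also underlies \cite{SF}.

\begin{lemma}\label{lem:derivative}
The maps $P$ and $K$ are smooth on the open set of stabilizable pairs. There is a linear map $\mathcal L_\theta$ such that, as $\theta'=(A',B')\to\theta$,
\[
K(\theta')=K+\mathcal L_\theta(A'+B'K-L)-\Psi^{-1}(B'-B)^\top PL+\cO(\norm{\theta'-\theta}_F^2),
\]
uniformly for $\theta$ in compact sets.
\end{lemma}
\begin{proof}
The derivative of the Riccati equation in $P$ is the invertible map $X\mapsto X-L^\top XL$, so the implicit function theorem gives smoothness. Along a direction $(-\Delta K,\Delta)$ we have $dL=B\,dK$. Differentiating the first identity in \eqref{eq:ric} and using the second gives $dP=L^\top dP\,L$, hence $dP=0$. Differentiating the second then gives $\Psi\,dK=-\Delta^\top PL$. Finally, $\theta'-\theta=(A'+B'K-L,0)+(-\Delta K,\Delta)$ with $\Delta=B'-B$.
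\end{proof}

\subsection{Model and Problem Statement}
There are $N\ge2$ sources $\theta^{\rm sim}_1,\dots,\theta^{\rm sim}_N$. Source $i$ supplies a trajectory of length $S_i$, independent of the online noise, from which an estimate $\hat\theta_i^{\rm sim}=(\hat A_i^{\rm sim},\hat B_i^{\rm sim})$ is computed. We condition on the offline data throughout, so these estimates are arbitrary fixed matrices. The learner does not know the error of the best one,
\[
M=\min_{i\le N}\norm{\hat B^{\rm sim}_i-B_*}_F .
\]

\begin{assumption}\label{as:stable}
The learner knows $T$ and a gain $K_{\rm s}$. The plant lies in a compact set $\Theta$, not necessarily known, of pairs such that $A\neq0$ and $A+BK_{\rm s}$ has spectral radius less than one.
\end{assumption}

The regret of a causal, possibly randomized, policy $\pi$ is
\[
\cR(T,\pi,\theta_*)=\E\sum_{t=1}^T\big(c_t-J(\theta_*)\big).
\]
No prior is placed on $\theta_*$.

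\begin{problem}
Find the smallest regret that can be guaranteed when an unidentified source is accurate, and attain it with a policy that remains rate optimal when no source is accurate.
\end{problem}

Let $g_1\ge\dots\ge g_n$ be the eigenvalues of $G$, let $g_{n+1}=0$, and write $\kappa_k=\kappa_k(G)$. The solution is expressed through
\begin{equation}\label{eq:Phi}
\Phi_N=\Phi_N(G)=\max_{1\le k\le n}\ \frac{m\kappa_k}{k}\,\min\Big\{mk,\ \log\Big(1+\frac{N\min\{k,m\}}{m}\Big)\Big\}.
\end{equation}
We will use the bounds
\begin{equation}\label{eq:Phibounds}
g_1\le\kappa_m\min\{m^2,\log(1+N)\}\le\Phi_N\le\min\{N\kappa_m,\ m^2\Tr(G)\}.
\end{equation}
For the lower bound, take $k=\min\{m,n\}$ and use concavity of the logarithm. For the upper bound, use $\log(1+x)\le x$ and the fact that $\kappa_k/k$ is nonincreasing.

\section{The Probing Problem}\label{sec:probing}
Let $G\succeq0$ be known and nonzero, and let $D\in\mathbb R^{n\times m}$ be unknown. A \emph{probe} $v\in\mathbb R^m$ returns $y=Dv+w$, with fresh noise $w\sim\mathcal N(0,\I)$. A \emph{procedure} makes a bounded number of probes, chosen adaptively and possibly at random, and outputs an estimate $\hat D$. Its \emph{energy} is $\sum\norm v^2$, and
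\[
\Cost=\sum\norm v^2+\norm{\hat D-D}_G^2 .
\]
The procedure is given candidates $D_1,\dots,D_N$, and we put $d=\min_i\norm{D_i-D}_G$. In the control problem, $D$ is a rescaled error in the input matrix. In units of $\sqrt T$, the energy is the regret of exploring, and the second term is the regret of the final controller.

A \emph{scan of energy $b$} consists of the probes $\sqrt{b/m}\,e_l$, $l\le m$. After rescaling, it returns $Y=D+\sqrt{m/b}\,\Xi$ with $\Xi$ standard Gaussian.

\section{Shortlist, Knockout and Test for LQR (SKT-LQR) Algorithm}\label{sec:algo}
We first build a probing procedure, called SKT, and then run it on the plant. Ties are broken by a fixed rule.

\subsection{Knockout}
A \emph{duel} between $D'$ and $D''$, with weight $W\succeq0$ and energy $b$, works as follows. Take a singular value decomposition $W(D'-D'')=\sum_l\sigma_l\phi_l\psi_l^\top$ with $\sigma_l>0$, and let $\sigma=\sum_l\sigma_l$. Probe with $v_l=\sqrt{b\sigma_l/\sigma}\,\psi_l$. Then $\sum_l\sigma_l\phi_l^\top y_l/\norm{v_l}$ is an unbiased estimate of the inner product in
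\[
\norm{D''-D}_W^2-\norm{D'-D}_W^2=2\langle D,W(D'-D'')\rangle+\norm{D''}_W^2-\norm{D'}_W^2 .
\]
The matrix estimated to be closer to $D$ wins. If $\sigma=0$, no probe is made.

A \emph{knockout} with weight $W$ and budget $b$ pads its list by repetition to the next power of two, $\ell'$, and plays a single-elimination tournament. Every duel in round $r=1,2,\dots$ has energy $(3/2)^rb/(3\ell')$. The total energy is at most $\frac b3\sum_{r\ge1}(3/4)^r=b$.

\subsection{Shortlisting}
Let $b=\sqrt{\Phi_N}$, and obtain $Y$ from a scan of energy $b$. If $N>m^2$, let $H$ be the candidate nearest to $Y$ in $\norm\cdot_G$.

If $N\le m^2$, pad the candidates to $2^\nu<2N$ entries, and let $\cI_0$ contain all indices. For $j=0,\dots,\nu-1$, let $\Pi_j$ be the projection onto the leading
\[
k_j=\min\{n,\lfloor m2^{j/2-\nu}\rfloor\}
\]
eigenvectors of $G$, put $G_j'=G\Pi_j$ and $G_j''=G-G_j'$, and do the following.
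\begin{enumerate}
\item Let $H_j'$ be the winner of a knockout on $\cI_j$ with weight $G_j'$ and budget $2^{-j/2}b$.
\item Let $\cI_{j+1}$ be the half of $\cI_j$ nearest to $Y$ in $\norm\cdot_{G_j''}$, and let $H_j''$ be the mean of its candidates.
\item Set $H_j=\Pi_jH_j'+(\I-\Pi_j)H_j''$.
\end{enumerate}
Let $H_\nu$ be the one candidate left in $\cI_\nu$. Finally, let $H$ be the winner of a knockout on $H_0,\dots,H_\nu$ with weight $G$ and budget $b$.

Both outcomes of a halving are useful. If the best candidate survives, the next knockout has fewer entrants and can handle more eigendirections. If it is eliminated, many candidates have beaten it, and their mean is then accurate in the remaining eigendirections.

\subsection{Test}
This step protects against the case in which every candidate is poor. Put
\[
s=m\sqrt{\Tr(G)},\qquad f=\norm G_F,\qquad p=\lceil m\Tr(G)/f\rceil+3 .
\]
Draw independent $v_1,\dots,v_p\sim\mathcal N(0,(f/s)\I)$. If their total energy exceeds twice its expectation, skip them. Otherwise probe with them in order, and compute
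\[
\zeta_i=\big(\norm{y_i-Hv_i}_G^2-\Tr(G)\big)/f .
\]
At the first $j\in\{4,\dots,p\}$ with $\zeta_1+\dots+\zeta_j\le j$, stop and \emph{accept}, that is, output $\hat D=H$. If there is no acceptance, output the result of a fresh scan of energy $s$. This completes SKT.

\subsection{The Controller}
Algorithm \ref{alg} learns the closed-loop matrix without offline data, and uses the sources only for the input matrix. It has one safeguard. If a required quantity is undefined, or if the state or the proposed input has norm greater than $T$, it applies $u_t=K_{\rm s}x_t$ from then on.

\begin{algorithm}[t]
\caption{SKT-LQR}\label{alg}
\DontPrintSemicolon
\KwIn{$T$, $K_{\rm s}$, $\hat B_1^{\rm sim},\dots,\hat B_N^{\rm sim}$}
For $\lceil T^{1/3}\rceil$ steps apply $u_t=K_{\rm s}x_t+\eta_t$ with independent $\eta_t\sim\mathcal N(0,\I)$. Let $\bar\theta=(\bar A,\bar B)$ be the least squares estimate. A bar denotes a quantity evaluated at $\bar\theta$.\;
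For $\lceil T^{2/3}\rceil$ steps apply $u_t=\bar Kx_t$. Regress $x_{t+1}$ on $x_t$ over these steps to obtain $\hat L$.\;
Run SKT with weight $\bar G$ and candidates $D_i=T^{1/4}(\hat B_i^{\rm sim}-\bar B)\bar\Psi^{-1/2}$. To make a probe $v$, apply $u_t=\bar Kx_t+u^v$ for $h=\lceil\sqrt T\rceil$ steps, where $u^v=T^{1/4}h^{-1/2}\bar\Psi^{-1/2}v$, and return $y=h^{-1/2}\sum_t(x_{t+1}-\hat Lx_t-\bar Bu^v)$. Let $\hat D$ be the output.\;
Project $K(\hat L-\bar B\bar K,\bar B)-T^{-1/4}\bar\Psi^{-1/2}\hat D^\top\bar P\bar L$ onto the ball of radius $T^{-1/7}$ around $\bar K$, in the norm $|X|=\norm{\bar\Psi^{1/2}X\bar\Sigma^{1/2}}_F$. Call the result $\hat K$, and apply $u_t=\hat Kx_t$ until time $T$.\;
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}
We analyze the parts of SKT in order and then return to the plant. Factoring a difference of squares and using the triangle inequality shows that, for any real $\xi$,
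\begin{equation}\label{eq:compare}
\norm{D'-D}_W^2-\norm{D''-D}_W^2\le2\xi\norm{D'-D''}_W
\quad\Longrightarrow\quad
\norm{D'-D}_W\le\norm{D''-D}_W+2|\xi| .
\end{equation}

\begin{lemma}\label{lem:knockout}
In a knockout on $\ell$ matrices with weight $W$ and budget $b$, the $\norm\cdot_W$-distance from $D$ to the winner exceeds the smallest such distance in the list by a random variable $Z\ge0$ with $\E Z^2\le C\ell\kappa_m(W)/b$.
\end{lemma}
\begin{proof}
In a duel of energy $b'$, the estimate has Gaussian error with variance $\sigma^2/b'$. There are at most $m$ singular values, so the Cauchy--Schwarz inequality gives
\[
\sigma=\sum_l\phi_l^\top W(D'-D'')\psi_l\le\sqrt{\kappa_m(W)}\,\norm{D'-D''}_W .
\]
By \eqref{eq:compare}, the winner is farther from $D$ than the loser by at most $2|\xi|$, where $\xi$ is centered Gaussian with variance at most $\kappa_m(W)/b'$. In each round, apply this conditionally on the past to the duel that contains the best surviving entry. Minkowski's inequality gives $(\E Z^2)^{1/2}\le2\sum_{r\ge1}(2/3)^{r/2}\sqrt{3\ell'\kappa_m(W)/b}$, and $\ell'<2\ell$.
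\end{proof}

The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:select}
Shortlisting uses energy at most $6\sqrt{\Phi_N}$, and $\E\norm{H-D}_G^2\le2d^2+C\sqrt{\Phi_N}$.
\end{lemma}

\begin{lemma}\label{lem:test}
For all $D$ and all candidates, SKT satisfies
\[
\E\,\Cost\le C\min\{\sqrt{\Phi_N}+d^2,\ s\},\qquad \E\,\Cost^2\le Cs^2 .
\]
Its energy is at most $17s$, and its number of probes is bounded in terms of $N,m,n$.
\end{lemma}

\begin{lemma}\label{lem:reduction}
Suppose that Assumption \ref{as:stable} holds. Let $\mathcal C(\bar\theta)$ be the expected cost of SKT in the probing problem with weight $\bar G$, the candidates of Algorithm \ref{alg}, and $D=T^{1/4}(B_*-\bar B)\bar\Psi^{-1/2}$. Then
\[
\cR(T,\textup{SKT-LQR},\theta_*)\le4\sqrt T\,\sup\big\{\mathcal C(\bar\theta):\norm{\bar\theta-\theta_*}_F\le T^{-1/6}\log T\big\}+o(\sqrt T),
\]
uniformly over $\theta_*\in\Theta$ and the offline data.
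\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:stable} holds and $N\ge2$. There is $T_0$, depending only on $\Theta,K_{\rm s},Q,R,N$, such that for all $T\ge T_0$, all $\theta_*\in\Theta$ and all offline data,
\[
\cR(T,\textup{SKT-LQR},\theta_*)\le C\min\Big\{\sqrt{\Phi_NT}+\gamma TM^2,\ \ m\sqrt{T\,\Tr(G)}\Big\}.
\]
Here $C$ is an absolute constant, and $G$, $\Phi_N$ and $\gamma=\norm G\norm{\Psi^{-1}}$ are evaluated at $\theta_*$.
\end{theorem}
\begin{proof}
In Lemma \ref{lem:reduction}, $\min_i\norm{D_i-D}_{\bar G}^2\le\bar\gamma\sqrt TM^2$. Bound $\mathcal C(\bar\theta)$ by Lemma \ref{lem:test}. The functions $\Phi_N$, $\gamma$ and $\Tr(G)$ are continuous and positive on a compact neighborhood of $\Theta$. For large $T$, their values at $\bar\theta$ are therefore at most twice their values at $\theta_*$, and the $o(\sqrt T)$ term is at most $\sqrt{\Phi_NT}$. By \eqref{eq:Phibounds}, this is no larger than either term of the minimum.
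\end{proof}

The next result uses the conditions that \cite[Assumption 2]{BJG} places on the offline algorithm. We need them for one source only.

\begin{corollary}
Suppose that for some $i$, unknown to the learner, $\norm{\theta_i^{\rm sim}-\theta_*}_F\le M_{\delta,i}$, and the offline Gram matrix $U_i$ satisfies $U_i\succeq\beta S_i\I$ and $\norm{[\hat A_i^{\rm sim}-A_i^{\rm sim},\ \hat B_i^{\rm sim}-B_i^{\rm sim}]\,U_i^{1/2}}_F\le\alpha$, where $\beta>0$. Then Theorem \ref{thm:upper} holds with $M^2$ replaced by $M_{\delta,i}^2+\alpha^2/(\beta S_i)$.
\end{corollary}
\begin{proof}
The triangle inequality gives $M\le M_{\delta,i}+\alpha/\sqrt{\beta S_i}$.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We first bound what any probing procedure can do. The difficulty is that a procedure sees the candidates and can aim its probes at them. Our proof uses random candidates and shows that a run can be aimed at only a few of them. Each of the others remains hard to distinguish from a fresh Gaussian matrix. Both lemmas of this section are proved in the Appendix.

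\begin{lemma}\label{lem:hard}
There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, and let $a,b>0$ satisfy $ab\le c_0\Phi_N$. Then there are $D_1,\dots,D_N$ with $\norm{D_i}_G^2\le a$ such that every procedure whose energy never exceeds $b$ has
\[
\max_i\ \PP_{D_i}\big(\norm{\hat D-D_i}_G^2\ge c_0a\big)\ge1/8 .
\]
\end{lemma}

Now fix a stabilizable $\theta_0=(A_0,B_0)$ with $A_0\ne0$, and let $P,K,L,\Psi,\Sigma,G$ refer to it. For $D\in\mathbb R^{n\times m}$, define
\[
\theta_D=\big(A_0-T^{-1/4}D\Psi^{1/2}K,\ B_0+T^{-1/4}D\Psi^{1/2}\big),\qquad
v_t=T^{-1/4}\Psi^{1/2}(u_t-Kx_t),\qquad z_t=T^{-1/2}PLx_t .
\]
On the plant $\theta_D$, every input is a probe, because
\begin{equation}\label{eq:embed}
x_{t+1}-A_0x_t-B_0u_t=Dv_t+w_t .
\end{equation}

\begin{lemma}\label{lem:lowregret}
Fix $D$ and $\beta>0$, and let $T'=T-\lceil T^{2/3}\rceil$. Suppose that $\cR(T,\pi_T,\theta_D)\le\beta\sqrt T$ along a sequence $T\to\infty$. Then, on the plant $\theta_D$,
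\[
\E\sum_{t\le T'}\norm{v_t+D^\top z_t}^2\le\beta+o(1),\qquad
\hat G\coloneqq\sum_{t\le T'}z_tz_t^\top\to G\ \text{ in probability}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\theta_0$ be stabilizable with $A_0\neq0$, and let $N\ge2$. For all large $T$ there are sources $\theta_1^{\rm sim},\dots,\theta_N^{\rm sim}$, within distance $\cO(T^{-1/4})$ of $\theta_0$, such that every policy $\pi$ satisfies
\[
\max_{i\le N}\ \cR(T,\pi,\theta_i^{\rm sim})\ge c\sqrt{\Phi_N(G(\theta_0))\,T},
\]
where $c>0$ is an absolute constant. The policy may know all the sources exactly, and may know that the plant is one of them.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:hard} with $a=\sqrt{c_0\Phi_N/8}$ and $b=8a$, and let $\theta_i^{\rm sim}=\theta_{D_i}$. Offline data from known sources are just part of the policy's randomization. Put $\epsilon=\min\{1,c_0\}/100$. Suppose that, for infinitely many $T$, some policy has regret at most $\epsilon a\sqrt T$ on every $\theta_{D_i}$.

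By \eqref{eq:embed}, a procedure can simulate this policy for $T'$ steps. It stops, with output $0$, if the next probe would take its energy above $b$. Otherwise it outputs the candidate $D_j$ that minimizes $X_j=\sum_{t\le T'}\norm{v_t+D_j^\top z_t}^2$.

Let $D=D_i$ and consider the unstopped run. By Lemma \ref{lem:lowregret} and Markov's inequality, with probability at least $15/16-o(1)$ we have $X_i\le16\epsilon a$ and $\norm{\hat G-G}=o(1)$. On this event, for large $T$,
\[
\sum_{t\le T'}\norm{v_t}^2\le2X_i+2\norm{D_i}_{\hat G}^2<b,\qquad
\norm{\hat D-D_i}_G^2\le4X_i+o(1)<c_0a .
\]
This holds for every $i$, which contradicts Lemma \ref{lem:hard}.
\end{proof}

\begin{remark}
Theorem \ref{thm:upper} applies to these instances with $M=0$, $K_{\rm s}=K(\theta_0)$ and $\Theta$ a small closed ball around $\theta_0$. Hence $\sqrt{\Phi_NT}$ is the optimal regret, up to absolute constants, for the least favorable placement of $N$ sources near $\theta_0$, one of which is exact. For $N\ge m\exp(mn)$ we have $\Phi_N=m^2\Tr(G)$, so the second term of the minimum in Theorem \ref{thm:upper} is the optimal order without offline data. A term of order $\min\{TM^2,\sqrt T\}$, with an instance-dependent constant, is already known to be necessary \cite[Proposition 1]{Liu}.
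\end{remark}

\section{Examples}\label{sec:examples}
Suppose first that $A_*$ has rank $r$ and that the nonzero eigenvalues of $G$ are of order one. Up to constants, the maximum in \eqref{eq:Phi} is attained at $k=r$. If $r\ge m$, the optimal regret is of order $\min\{\sqrt{mT\log N},\,m\sqrt{rT}\}$. If $r<m$, there are three regimes:
\[
\sqrt{\Phi_NT}\asymp
\begin{cases}
\sqrt{NrT}, & 2\le N\le m/r,\\
\sqrt{mT\log(1+Nr/m)}, & m/r\le N\le(m/r)\exp(mr),\\
m\sqrt{rT}, & N\ge(m/r)\exp(mr).
\end{cases}
\]
In the first regime, the number of inputs plays no role, and quadrupling the number of sources doubles the rate. In the last, the list of sources is too long to help.

Next, take $m=n$, $B_*=Q=R=\I$ and $A_*$ diagonal. Each diagonal entry of $G$ is a continuous function of the corresponding entry of $A_*$ and vanishes only at zero. Thus every spectrum occurs up to scale. If $g_k=g_1k^{-\alpha}$ with $0<\alpha<1$, and $2\le N\le m$, then $k=\lceil m/N\rceil$ attains the maximum in \eqref{eq:Phi} up to constants depending on $\alpha$. The optimal regret is of order $\sqrt{g_1m^{1-\alpha}N^\alpha T}$. Polynomial growth in $N$ therefore also occurs for fully actuated plants with an invertible state matrix.

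\section{Conclusion}\label{sec:conclusion}
We showed that using the best of $N$ offline sources of unknown similarity costs regret of order $\sqrt{\Phi_NT}$, and that this rate is compatible with the optimal rate when all sources are poor. The results assume Gaussian noise and a known horizon. They hold for $T$ beyond a threshold that depends on $N$ and on the plants considered, and we have not quantified this threshold. Doing so, and finding the optimal regret for a prescribed placement of the sources, are natural next steps.

\appendix

\subsection{Proof of Lemma \ref{lem:select}}
The energy is at most $(2+\sum_{j\ge0}2^{-j/2})b\le6b$. Let $i_*$ attain $d$. Since $b=\sqrt{\Phi_N}$, it suffices to show that $\norm{H-D}_G\le d+Z$ with $\E Z^2\le C\Phi_N/b$.

For $W\succeq0$, let
\[
\xi_i(W)=\langle\Xi,W(D_i-D_{i_*})\rangle/\norm{D_i-D_{i_*}}_W,
\]
with $0/0=0$. This is a centered Gaussian variable with variance at most $\norm W$. Expanding squares and using \eqref{eq:compare},
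\begin{equation}\label{eq:beat}
\norm{Y-D_i}_W\le\norm{Y-D_{i_*}}_W\quad\Longrightarrow\quad
\norm{D_i-D}_W\le\norm{D_{i_*}-D}_W+2\sqrt{m/b}\,|\xi_i(W)| .
\end{equation}

\emph{The case $N>m^2$.} By \eqref{eq:beat} we may take $Z=2\sqrt{m/b}\max_i|\xi_i(G)|$. Let $k=\min\{n,\lfloor(\log N)/m\rfloor\}$, and let $\Pi$ project onto the leading $k$ eigenvectors of $G$. The contribution of $\Pi\Xi$ to every $\xi_i(G)$ is at most $\norm{\Pi\Xi}_G$ in absolute value, and $\E\norm{\Pi\Xi}_G^2=m\kappa_k$. The contribution of $(\I-\Pi)\Xi$ is Gaussian with variance at most $g_{k+1}$. Hence
\[
\E Z^2\le C\big(m^2\kappa_k+mg_{k+1}\log N\big)/b .
\]
Since $N>m^2$, each logarithm in \eqref{eq:Phi} is at least $\frac12\log N$. If $k\ge1$, the $k$th term of \eqref{eq:Phi} is thus at least $m^2\kappa_k/2$. If $k<n$, the next term is at least $\frac12mg_{k+1}\log N$. This proves the claim.

\emph{The case $N\le m^2$.} For $1\le k\le\min\{m,n\}$ we have $\log(1+Nk/m)\le mk$. Since $2^\nu<2N$, it follows that
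\begin{equation}\label{eq:level}
\frac{m\kappa_k}{k}\log(1+2^\nu k/m)\le2\Phi_N .
\end{equation}
By Lemma \ref{lem:knockout} and \eqref{eq:Phibounds}, the final knockout adds an error with second moment at most $C(\nu+1)\kappa_m/b\le C\Phi_N/b$. It remains to find one good entry among $H_0,\dots,H_\nu$. If $i_*\in\cI_\nu$, then $H_\nu=D_{i_*}$ will do. Otherwise let $j$ be the index with $i_*\in\cI_j\setminus\cI_{j+1}$. The shortlists, and hence $j$, depend only on $Y$.

Consider first the leading directions, and assume $k=k_j\ge1$, since otherwise $G_j'=0$. Put $x=2^{\nu-j/2}k/m\le1$. Conditionally on $Y$, Lemma \ref{lem:knockout} gives $\norm{H_j'-D}_{G_j'}\le\norm{D_{i_*}-D}_{G_j'}+Z'$, where
\[
\E[Z'^2\mid Y]\le\frac{C2^{\nu-j}\kappa_k}{2^{-j/2}b}=\frac Cb\,\frac{m\kappa_k}{k}\,x\le\frac{C\Phi_N}{b}.
\]
The last step uses $x\le2\log(1+x)$ and \eqref{eq:level}.

Consider next the remaining directions, and assume $G_j''\ne0$. Then $k=k_j+1$ satisfies $k\le\min\{m,n\}$ and $2^\nu k/m>2^{j/2}$. Since $\norm{G_j''}=g_k\le\kappa_k/k$, \eqref{eq:level} gives
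\begin{equation}\label{eq:tail}
(j+1)\,m\norm{G_j''}\le C\Phi_N .
\end{equation}
To handle the randomness of $j$, put $\chi_{li}=|\xi_i(G_l'')|/\norm{G_l''}^{1/2}$ and
\[
\Lambda=\sum_{l=0}^{\nu-1}2^{-l-1-\nu}\sum_{i\in\cI_0}\exp(\chi_{li}^2/4),\qquad\text{so that}\quad\E\Lambda\le\sqrt2 .
\]
Let $\bar\chi$ be the mean of $\chi_{ji}$ over the $2^{\nu-j-1}$ indices in $\cI_{j+1}$. Jensen's inequality gives $\exp(\bar\chi^2/4)\le4^{j+1}\Lambda$, so $\bar\chi^2\le C(j+1)(1+\Lambda)$. Every $i\in\cI_{j+1}$ satisfies the hypothesis of \eqref{eq:beat} with $W=G_j''$. Averaging over these indices gives
\[
\norm{H_j''-D}_{G_j''}\le\norm{D_{i_*}-D}_{G_j''}+Z'',\qquad
Z''^2=\frac{4m\norm{G_j''}}{b}\,\bar\chi^2\le\frac{C\Phi_N}{b}(1+\Lambda),
\]
where we used \eqref{eq:tail}. Finally, $\norm{H_j-D}_G^2=\norm{H_j'-D}_{G_j'}^2+\norm{H_j''-D}_{G_j''}^2$, so $\norm{H_j-D}_G\le d+Z'+Z''$. \qed

\subsection{Proof of Lemma \ref{lem:test}}
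Write $g=\Tr(G)$. A test probe has expected energy $mf/s=f/\sqrt g$, and $pf/\sqrt g\le5s$. The total energy is therefore at most $6\sqrt{\Phi_N}+10s+s\le17s$. The bound on the number of probes follows from $g/f\le\sqrt n$. The squared error of the final scan has mean $s$ and second moment at most $3s^2$.

Condition on $H$, and put $\mu=\norm{H-D}_G^2/s$. Consider an infinite sequence of test probes that is never skipped, and let $\tau$ be the first $j\ge4$ with $\zeta_1+\dots+\zeta_j\le j$. The $\zeta_i$ are independent. Each $\zeta_i+g/f$ is a weighted sum of independent $\chi^2_1$ variables, whose weights are the eigenvalues of $G/f+F$, where
\[
F=G^{1/2}(D-H)(D-H)^\top G^{1/2}/s,\qquad\Tr(F)=\mu .
\]
In particular, $\E\zeta_i=\mu$. Since $\norm{G/f}_F=1$, we have
\[
\det(\I+G/f+F)\ge\det(\I+G/f)(1+\mu/2)\ge\exp(g/f-1/2)(1+\mu/2).
\]
Therefore
\[
\E\exp\big((1-\zeta_i)/2\big)=\exp\Big(\frac12+\frac g{2f}\Big)\det(\I+G/f+F)^{-1/2}\le\frac{\exp(3/4)}{\sqrt{1+\mu/2}}\le\frac3{\sqrt\mu}.
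\]
If $\mu\ge9$, then $\exp(\sum_{i\le j}(1-\zeta_i)/2)$ is a nonnegative supermartingale. Its maximal inequality, started at $j=4$, gives $\PP(\tau<\infty)\le81/\mu^2$. This is trivially true for $\mu<9$. Hence $\norm{H-D}_G^4\,\PP(\text{accept}\mid H)\le81s^2$, and so $\E[\Cost^2\mid H]\le Cs^2$. This proves both bounds in terms of $s$.

If $\mu>1/2$, the last bound shows that the test step, including the final error, has expected cost at most $Cs\le2C\norm{H-D}_G^2$. If $\mu\le1/2$, then $\norm{G/f+F}_F\le3/2$, and Bernstein's inequality gives $\PP(\tau>j)\le\exp(-cj)$ for $j\ge4$. By Wald's identity, the test probes have expected energy at most $Cf/\sqrt g$. They are skipped with probability at most $\exp(-cmp)$. The final scan thus occurs with probability at most $2\exp(-cp)\le C/p$, and it contributes at most $Cs/p\le Cf/\sqrt g$.

In both cases the test step costs at most $C(\norm{H-D}_G^2+f/\sqrt g)$ in conditional expectation. Since $f/\sqrt g\le\sqrt{g_1}\le\sqrt{\Phi_N}$, Lemma \ref{lem:select} completes the proof. \qed

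\subsection{Proof of Lemma \ref{lem:reduction}}
A star denotes a quantity evaluated at $\theta_*$, and all estimates are uniform as in the statement. We call the four lines of Algorithm \ref{alg} its phases. By \eqref{eq:bellman}, the regret is at most $\E X$, where $X=\sum_{t\le T}\norm{u_t-K_*x_t}_{\Psi_*}^2$. Since $L_*^\top P_*L_*\preceq P_*-Q$, every matrix within $o(1)$ of $L_*$ contracts $\norm\cdot_{P_*}$ by a fixed factor less than one.

\emph{Step 1: the first two phases.} Consider the algorithm without its safeguard. Let $\cE$ be the event that all states in the first two phases have norm at most $\log T$, and that
\[
\norm{\bar\theta-\theta_*}_F\le T^{-1/6}\log T,\qquad\norm{\hat L-A_*-B_*\bar K}_F\le T^{-1/3}\log T .
\]
We claim that $\PP(\cE^c)=\cO(T^{-6})$. In phase 1, after a fixed change of coordinates, the regressor is $\varphi_t=(x_t,\eta_t)$. In phase 2 it is $\varphi_t=x_t$, and we condition on the success of phase 1. In both cases, $\varphi_t$ is a uniformly stable autoregression with standard Gaussian innovations. Gaussian tails give the state bounds. By the Hanson--Wright inequality, the Gram matrix of the $\ell\ge T^{1/3}$ regressors lies between $\frac\ell2\I$ and $\cO(\ell)\I$, except with probability $\cO(T^{-6})$. By \cite[Theorem 1]{APS}, for each noise coordinate $l$ and $V=\I+\sum_t\varphi_t\varphi_t^\top$, with probability at least $1-\delta$,
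\[
\Big\|\sum_t\varphi_tw_{t,l}\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).
\]
With $\delta=T^{-6}$, the squared regression error is $\cO(\log T/\ell)$. This proves the claim.

On $\cE$, both $\bar K$ and $\hat K$ are within $o(1)$ of $K_*$. By Lemma \ref{lem:test}, the offsets $u^v$ are $\cO(1)$ and phase 3 lasts $\cO(\sqrt T)$ steps. All later states are then $\cO(\log T+\max_t\norm{w_t})$, so the safeguard is triggered with probability $\cO(T^{-6})$. With the safeguard, $X=\cO(T^3+\sum_t\norm{w_t}^2)$ on every path. By the Cauchy--Schwarz inequality, the exceptional events contribute $\cO(1)$ to $\E X$. It is therefore enough to bound $\E[X\mathbf 1_{\cE}]$ for the algorithm without the safeguard. Phase 1 contributes $\cO(T^{1/3})$ and phase 2 contributes $\cO(T^{1/3}\log^2T)$.

\emph{Step 2: the last two phases.} Condition on a history of the first two phases that lies in $\cE$. For each probe, $h\norm{u^v}_{\bar\Psi}^2=\sqrt T\norm v^2$. Since $u_t-K_*x_t=u^v+(\bar K-K_*)x_t$, phase 3 contributes at most $4\sqrt T\,\E\sum\norm v^2+o(\sqrt T)$.

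Apply Lemma \ref{lem:derivative} at $\bar\theta$ to $\theta_*$ and to $(\hat L-\bar B\bar K,\bar B)$, and subtract. This gives
\[
K_*=K(\hat L-\bar B\bar K,\bar B)-T^{-1/4}\bar\Psi^{-1/2}D^\top\bar P\bar L+\cO(T^{-1/3}\log^2T).
\]
For large $T$, the ball in phase 4 contains $K_*$, so the projection does not increase the distance to $K_*$. By the definition of $\bar G$,
\[
|\hat K-K_*|\le T^{-1/4}\norm{\hat D-D}_{\bar G}+\cO(T^{-1/3}\log^2T).
\]
The stationary state covariance under $\hat K$ is $\bar\Sigma+o(1)$, and $\Psi_*=\bar\Psi+o(1)$. Phase 4 therefore contributes at most $2T\,\E|\hat K-K_*|^2+\cO(\log^2T)$, where the second term accounts for its initial state. Together, phases 3 and 4 contribute at most $4\sqrt T\,\E\,\Cost+o(\sqrt T)$.

\emph{Step 3: change of measure.} Let $\tilde\PP$ be the law of phase 3 under the dynamics $x_{t+1}=\hat Lx_t+B_*u^v+\tilde w_t$, with standard Gaussian $\tilde w_t$. Under $\tilde\PP$, each response is exactly $Dv$ plus fresh standard Gaussian noise. Hence $\tilde\E\,\Cost=\mathcal C(\bar\theta)$, and $\tilde\E\,\Cost^2=\cO(1)$ by Lemma \ref{lem:test}.

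Put $\delta_t=(A_*+B_*\bar K-\hat L)x_t$. The true law has density $\Lambda=\exp\sum_t(\delta_t^\top\tilde w_t-\norm{\delta_t}^2/2)$ with respect to $\tilde\PP$. Write
\[
\Lambda^2=\exp\sum_t\big(2\delta_t^\top\tilde w_t-4\norm{\delta_t}^2\big)\cdot\exp\sum_t3\norm{\delta_t}^2 .
\]
The square of the first factor has mean one, so $\tilde\E\Lambda^2\le(\tilde\E\exp\sum_t6\norm{\delta_t}^2)^{1/2}$. Since $\hat L$ contracts $\norm\cdot_{P_*}$,
\[
\sum_t\norm{\delta_t}^2=\cO(T^{-2/3}\log^2T)\Big(\sqrt T+\sum_t\norm{\tilde w_t}^2\Big),
\]
where the last sum may be extended to a deterministic window of length $\cO(\sqrt T)$. The chi-square moment generating function gives $\tilde\E\Lambda^2=1+o(1)$. Consequently,
\[
\E\,\Cost\le\tilde\E\,\Cost+(\tilde\E\,\Cost^2)^{1/2}(\tilde\E\Lambda^2-1)^{1/2}=\mathcal C(\bar\theta)+o(1),
\]
which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:hard}}
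Rotate the responses so that $G=\mathrm{diag}(g_1,\dots,g_n)$. Multiplying the candidates by a scalar and dividing the probes by it preserves the product $ab$, and decreasing $b$ only restricts the procedure. It thus suffices to construct a hard family for one pair $(a,b)$ with $ab\ge c\Phi_N$. Families with fewer than $N$ members are padded by repetition. A transcript includes the random seed of the procedure.

\emph{Cases 1 and 2: $N\le3$ or $N\ge2^m$.} Let $U_j$ be matrices with $\langle U_j,GU_{j'}\rangle=0$ for $j\ne j'$. Consider the family $D_\varepsilon=\sum_j\varepsilon_jU_j$ with $\varepsilon_j=\pm1$, and put
\[
a=\sum_j\norm{U_j}_G^2,\qquad\omega_j=\norm{U_j}_G^2/a,\qquad b=\frac{1}{4\norm{\sum_j\omega_jU_j^\top U_j}} .
\]
By Pinsker's inequality, flipping $\varepsilon_j$ changes the law of the transcript by a total variation distance whose square is at most $\E_{D_\varepsilon}\sum\norm{U_jv}^2$. Averaged over uniform $\varepsilon$, and over $j$ with weights $\omega_j$, this distance is at most $1/2$. Estimate $\varepsilon_j$ by the sign of $\langle\hat D,GU_j\rangle$, and let $X\in[0,1]$ be the total weight of the wrong signs. Then $\E X\ge1/4$, so $\PP(X\ge1/8)\ge1/8$. Bessel's inequality gives $\norm{\hat D-D_\varepsilon}_G^2\ge aX$, as required.

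If $N\le3$, use the single matrix $U=\sum_{l\le\min\{m,n\}}e_le_l^\top$. Then $ab=\kappa_m/4\ge\Phi_N/12$ by \eqref{eq:Phibounds}.

If $N\ge2^m$, let $k=\min\{n,\lfloor(\log_2N)/m\rfloor\}$, and use the $mk$ matrices $e_le_j^\top$ with $l\le k$ and $j\le m$. Then $ab=m^2\kappa_k/4$. The terms of \eqref{eq:Phi} with index at most $k$ are at most $m^2\kappa_k$. If $k<n$, then $\log(1+N)\le3mk$, so the other terms are at most $3m^2\kappa_k$. Again $ab\ge\Phi_N/12$.

\emph{Case 3: $4\le N<2^m$.} Here $\log(1+N)\le m$, so the maximum in \eqref{eq:Phi} is attained at some $k\le m$. Put
\[
q=\min\{\lceil m/k\rceil,\lfloor N/4\rfloor\},\qquad m'=\min\{m,qk\},\qquad\lambda=\log(N/q)\ge\log4 .
\]
If $q=\lceil m/k\rceil$, then $m'=m$ and $1+Nk/m\le1+2N/q\le(N/q)^2$. Otherwise $m'=qk\ge Nk/8$. In both cases,
\begin{equation}\label{eq:params}
m'\lambda\ge\frac m8\log(1+Nk/m),\qquad\log N\le8m' .
\end{equation}
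Our candidates vanish outside the upper left $k\times m'$ block. We identify them with this block, and keep only the corresponding coordinates of probes and responses in likelihood ratios.

\emph{Step 1: the candidates.} Let $\mathcal G=\{\Gamma\in\mathbb R^{m'\times m'}:0\preceq\Gamma\preceq\I,\ \Tr(\Gamma)\le\lambda/(20k)\}$. We claim that, for absolute constants $c_1,C_1$, there are $D_1,\dots,D_N$ such that
\begin{itemize}
\item[(a)] $\norm{D_i}_G^2\le C_1m'\kappa_k$, and $\norm{D_i-D_j}_G^2\ge4c_1m'\kappa_k$ for $i\neq j$;
\item[(b)] for every $\Gamma\in\mathcal G$, fewer than $q$ indices satisfy $\Tr(D_i\Gamma D_i^\top)>16\lambda$.
\end{itemize}
Draw the $D_i$ as independent standard Gaussian blocks. Both $\norm{D_i}_G^2/\kappa_k$ and $\norm{D_i-D_j}_G^2/(2\kappa_k)$ are convex combinations of $\chi^2_{m'}$ variables. By Jensen's inequality, they obey the Chernoff bounds of $\chi^2_{m'}$: the probability of lying above $xm'$ for $x>1$, or below $xm'$ for $x<1$, is at most $(x\exp(1-x))^{m'/2}$. By \eqref{eq:params} and a union bound, (a) holds with probability at least $3/4$ for suitable $c_1,C_1$.

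For (b), stack any $q$ candidates into a $qk\times m'$ matrix $Z$. The function $F(Z)=\sup_{\Gamma\in\mathcal G}\norm{Z\Gamma^{1/2}}_F$ is $1$-Lipschitz in the Frobenius norm, and
\[
\E F(Z)\le\sqrt{\lambda/(20k)}\ \E\norm Z\le\sqrt{\lambda/(20k)}\,\big(\sqrt{qk}+\sqrt{m'}\big)\le\sqrt{q\lambda}.
\]
Gaussian concentration gives $\PP(F(Z)>4\sqrt{q\lambda})\le\exp(-9q\lambda/2)$. There are $\binom Nq\le\exp(2q\lambda)$ subsets of size $q$. With probability at least $31/32$, all of them satisfy $F(Z)^2\le16q\lambda$, which implies (b).

Fix candidates satisfying (a) and (b), and set
\[
\rho=320,\qquad a=C_1m'\kappa_k,\qquad b=\frac{\lambda}{20k\rho}.
\]
By \eqref{eq:params}, $ab\ge c\Phi_N$.

\emph{Step 2: few candidates are exposed.} Fix a procedure with energy at most $b$; it may depend on the candidates. During a run, let
\[
V=\sum vv^\top,\qquad\Gamma=\I-(\I+\rho V)^{-1}.
\]
The matrix $\Gamma$ increases with every probe. Since $\Gamma\preceq\rho V$, it stays in $\mathcal G$. Say that $i$ is \emph{exposed} if $\Tr(D_i\Gamma D_i^\top)>16\lambda$ at some point. By (b), applied to the final $\Gamma$, a run exposes at most $q-1$ indices.

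Let $\mathcal A_i$ be the event that $i$ is exposed or $\norm{\hat D-D_i}_G^2<c_1m'\kappa_k$. By (a), at most $q$ of these events occur in any run. Let $\PP_{\rm ref}$ be the law of the transcript when $D$ is a block with independent $\mathcal N(0,\rho)$ entries. Then
\begin{equation}\label{eq:ref}
\frac1N\sum_i\PP_{\rm ref}(\mathcal A_i)\le\frac qN=\exp(-\lambda).
\end{equation}

\emph{Step 3: little is learned before exposure.} Fix $i$, and stop the run just before the probe that would expose $i$, if there is one. The stopped transcript determines whether $\mathcal A_i$ occurs. Let $V$, $\Gamma$, $O=\sum yv^\top$ and $\Omega=O-D_iV$ refer to the stopped run. Relative to $D=0$, the log-likelihood ratios of $\PP_{D_i}$ and $\PP_{\rm ref}$ are, respectively,
\[
\langle O,D_i\rangle-\tfrac12\Tr(D_iVD_i^\top)\qquad\text{and}\qquad
\tfrac12\Tr\big(O(V+\rho^{-1}\I)^{-1}O^\top\big)-\tfrac k2\log\det(\I+\rho V).
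\]
We have $V(V+\rho^{-1}\I)^{-1}=\Gamma$ and $V-\Gamma V=\Gamma/\rho$. Substituting $O=D_iV+\Omega$, the difference of the two expressions is
\[
\frac k2\log\det(\I+\rho V)+\frac{\Tr(D_i\Gamma D_i^\top)}{2\rho}+\langle\Omega,D_i\rangle-\langle\Omega,D_i\Gamma\rangle-\frac12\Tr\big(\Omega(V+\rho^{-1}\I)^{-1}\Omega^\top\big).
\]
The first term is at most $k\rho b/2$, and the last term can be dropped. Since $\Gamma^2\preceq\Gamma$,
\[
|\langle\Omega,D_i\Gamma\rangle|\le\frac\rho2\norm\Omega_F^2+\frac{\Tr(D_i\Gamma D_i^\top)}{2\rho}.
\]
Under $\PP_{D_i}$, the matrix $\Omega=\sum wv^\top$ is a stopped martingale, so $\E\Omega=0$ and $\E\norm\Omega_F^2\le kb$. The stopping rule ensures $\Tr(D_i\Gamma D_i^\top)\le16\lambda$. Hence the Kullback--Leibler divergence of the stopped law under $\PP_{D_i}$ from that under $\PP_{\rm ref}$ is at most
\[
k\rho b+\frac{16\lambda}{\rho}=\frac\lambda{10}.
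\]

\emph{Step 4: conclusion.} Let $\bar p$ and $\bar p_{\rm ref}$ be the averages over $i$ of $\PP_{D_i}(\mathcal A_i)$ and $\PP_{\rm ref}(\mathcal A_i)$. Data processing, joint convexity of the binary divergence $\mathrm{kl}$, and \eqref{eq:ref} give
\[
\bar p\lambda-\log2\le\mathrm{kl}(\bar p,\bar p_{\rm ref})\le\lambda/10 .
\]
Since $\lambda\ge\log4$, we obtain $\bar p\le3/5$. For some $i$, therefore, $\norm{\hat D-D_i}_G^2\ge(c_1/C_1)a$ with probability at least $2/5$. \qed

\subsection{Proof of Lemma \ref{lem:lowregret}}
A subscript $D$ denotes a quantity evaluated at $\theta_D$. Put $r_t=\E\norm{u_t-K_Dx_t}_{\Psi_D}^2$, $p_t=\E\norm{x_t}_{P_D}^2$ and $\omega=\lambda_{\min}(Q)/\norm{P_D}$, so that $\E c_t\ge\omega p_t$. Let $\tau$ be the last $t\le T$ with $p_t\le2J_D/\omega$. It exists because $p_1=0$. Use \eqref{eq:bellman} for $t<\tau$, the bound $\E c_\tau\ge0$, and the bound $\E c_t\ge2J_D$ for $t>\tau$. This yields
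\[
\beta\sqrt T\ge\sum_{t<\tau}r_t-2J_D/\omega-J_D+(T-\tau)J_D .
\]
Hence $\tau>T'$ for large $T$, and $\sum_{t\le T'}r_t\le\beta\sqrt T+\cO(1)$.

Write $x_t=x_t^\circ+\tilde x_t$, where $x^\circ_1=0$ and $x_{t+1}^\circ=L_Dx_t^\circ+w_t$. Then $\tilde x_t$ is the output of a uniformly stable filter driven by $B_D(u_t-K_Dx_t)$, so $\E\sum_{t\le T'}\norm{\tilde x_t}^2=\cO(\sqrt T)$. The Gaussian process $x^\circ_t$ has uniformly geometrically decaying correlations, and $L_D\to L$. It follows that $T^{-1}\sum_{t\le T'}x_tx_t^\top\to\Sigma$ in $L^1$, which gives $\hat G\to G$.

Finally, the closed-loop matrix of $\theta_D$ under the gain $K$ is exactly $L$. Lemma \ref{lem:derivative} thus gives $K_D=K-T^{-1/4}\Psi^{-1/2}D^\top PL+\cO(T^{-1/2})$, so
\[
T^{-1/4}\Psi^{1/2}(u_t-K_Dx_t)=v_t+D^\top z_t+\cO(T^{-3/4}\norm{x_t}).
\]
The squared remainders have expected sum $\cO(T^{-1/2})$ over $t\le T'$, and $\Psi_D\to\Psi$. The bound on $\sum_{t\le T'}r_t$ now gives the first claim. \qed

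\end{document}
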